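\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Remark}[Theorem]{Remark}

\title{\bf On dominance and exponentially small chaos in singularly perturbed piecewise affine systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study singularly perturbed systems with a globally Lipschitz vector field, a contracting boundary layer, and a reduced Jacobian that satisfies the matrix inequality for $p$-dominance almost everywhere. For $p\le1$ and small $\e$, every bounded solution converges. For $p=2$, the Poincar\'e--Bendixson property is not inherited. We construct one continuous piecewise affine system in which almost every reduced trajectory tends to a limit cycle, whereas for every small $\e>0$ there is a horseshoe, and almost every trajectory has a limit set that contains no equilibrium and is not a closed orbit. We also determine the size of this failure. For every $p$ and every continuous piecewise affine system satisfying the same hypotheses, solutions that stay in a fixed ball obey a cone inequality and reduce to $p$ dimensions, after a transient, up to an error $e^{-c/\e}$. This exponential order is optimal. When $p=2$, orbits in limit sets at a fixed distance from the equilibria close up to within an error of the same order.
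\end{abstract}

\section{Introduction}

A flow that respects a cone is often much simpler than its dimension suggests. The best known instance is Hirsch's theorem on generic convergence in cooperative systems~\cite{Hirsch}. We begin by recalling the version of this principle that uses quadratic forms. A symmetric matrix $P\in\R^{n\times n}$ with $p$ negative and $n-p$ positive eigenvalues defines the matrix cone of rank $p$
\[
C_P^-:=\{x\in\R^n: x^\T Px\le0\}.
\]
A system is called \emph{$p$-dominant} if its Jacobian $J$ satisfies the linear matrix inequality (LMI)
\[
PJ+J^\T P\preceq-2\lambda P-\sigma I,\qquad \lambda\ge0,\quad\sigma>0.
\]
Its flow is then strongly monotone with respect to $C_P^-$, and its compact invariant sets project injectively to $\R^p$. For $p\le1$ bounded solutions converge. For $p=2$ the Poincar\'e--Bendixson property holds: a compact $\omega$-limit set without equilibria is a closed orbit. This theory goes back to R.~A. Smith~\cite{Smith}, and was developed for control systems by Forni and Sepulchre~\cite{FS}. Sanchez~\cite{Sanchez} and Feng, Wang and Wu~\cite{FWW} treated general cones of rank $p$.

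Models are usually simplified by discarding fast stable variables, so one would like these conclusions to survive when the variables are restored. Wang and Sontag~\cite{WS} proved this for generic convergence, and Niu and Xie~\cite{NX} for the generic Poincar\'e--Bendixson property. Both papers assume smoothness and use Fenichel's theory~\cite{Fenichel}. Ofir, Lorenzetti and Margaliot~\cite{OLM} proposed a test that avoids this theory. It consists of two LMIs, one for dominance of the reduced Jacobian and one for contraction of the boundary layer. They worked with $C^2$ vector fields whose Jacobians have bounded time derivatives along solutions.

The two LMIs make sense for any Lipschitz vector field. They are particularly attractive for continuous piecewise affine (PWA) models, built from saturations, dead zones or rectifiers. For these the test is finite, while Fenichel's theory does not apply. Does the test still predict the asymptotic behavior?

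The known results leave this open. Kowalczyk and Glendinning~\cite{KG} analyzed continuous piecewise smooth systems with one slow and one fast variable. Simpson~\cite{Simpson} showed that a continuous two-piece PWA system with a globally stable critical manifold follows its reduced model up to $O(\e)$. Cothren, Bullo and Dall'Anese~\cite{CBD} obtained $O(\e)$ bounds for Lipschitz systems with contracting reduced and fast dynamics. Sieber and Kowalczyk~\cite{SK} found that a stable singular perturbation can turn a stable cycle into chaos of size $O(\e)$, but their mechanism is sliding in a \emph{discontinuous} vector field.

Here we prove the following, under the two LMIs and for all small $\e$.
\begin{enumerate}
\item For $p\le1$, every bounded solution of a Lipschitz system converges (Theorem~\ref{thm:one}).
\item For PWA systems and any $p$, on bounded sets and after a transient, monotonicity and reduction to $p$ dimensions hold up to an error $e^{-c/\e}$. For $p=2$ so does the Poincar\'e--Bendixson property, away from equilibria (Theorem~\ref{thm:exp}). No transversality to the switching surfaces is assumed.
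\item At exponentially small scales the reduced model does not determine the dynamics. A single $2$-dominant reduced model is shared by PWA systems whose rescaled period maps converge to H\'enon-type maps with an arbitrary PWA nonlinearity (Theorem~\ref{thm:hidden}). In one of these systems the Poincar\'e--Bendixson property fails for almost every initial condition (Theorem~\ref{thm:chaos}).
\end{enumerate}
Thus the Poincar\'e--Bendixson conclusions of~\cite{NX,OLM} do not extend to continuous PWA systems.

Exponentially small errors are familiar in analytic slow-fast systems~\cite{Neishtadt}. Our vector fields are not even $C^1$. The estimate comes instead from a Markov-type inequality for the switching functions, which is related in spirit to the non-Zeno property of~\cite{CPS}. The counterexample exploits the known fact that switching on the fast time scale can change the slow dynamics of a linear system (see Chitour et al.~\cite{CHMS}, and compare vibrational control~\cite{Meerkov}). In those works the fast signal is supplied from outside. Here an autonomous system with a contracting boundary layer has to generate it, and does so with the tail of its own decaying transient.

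Section~\ref{sec:pre} collects preliminary estimates, Section~\ref{sec:main} contains the main results, and Section~\ref{sec:con} concludes.

We write $|\cdot|$ for the Euclidean norm, the induced matrix norm, and the measure of a subset of $\R$. Also, $\|y\|_I:=\sup_{t\in I}|y(t)|$ and $a^+:=\max\{a,0\}$. The inertia $\In(P)$ lists the numbers of negative, zero and positive eigenvalues of $P$. A map is \emph{PWA} if it is continuous and is affine on each cell of a finite hyperplane arrangement, a cell being the closure of a component of the complement of the hyperplanes. The letters $K,c$ denote positive constants that may change from line to line and never depend on $\e$.

\section{Preliminaries}\label{sec:pre}

\subsection{The two matrix inequalities}

Consider the system
\begin{equation}\label{eq:sp}
\dot x=f(x,z),\qquad \e\dot z=g(x,z),
\end{equation}
with state $u=(x,z)\in\R^{n_r}\times\R^{n_f}=\R^n$. The map $\F:=(f,g)$ does not depend on $\e$. Where it is differentiable, let $A:=\partial_xf$, $B:=\partial_zf$, $C:=\partial_xg$, $D:=\partial_zg$, and $A_0:=A-BD^{-1}C$. The next assumption is the test of~\cite{OLM}, imposed on all of $\R^n$ and without smoothness.

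\begin{Assumption}\label{ass}
The map $\F$ is globally Lipschitz, with constant $L$. There exist symmetric matrices $P_r,P_f$ with $\In(P_r)=(p,0,n_r-p)$ and $P_f\succ0$, and numbers $\lambda_r\ge0$, $\sigma_r,\sigma_f>0$, such that almost everywhere in $\R^n$
\begin{equation}\label{eq:lmi}
P_fD+D^\T P_f\preceq-\sigma_fI,\qquad
P_rA_0+A_0^\T P_r\preceq-2\lambda_rP_r-\sigma_rI .
\end{equation}
\end{Assumption}

When using this assumption we change $z$ linearly so that $D+D^\T\preceq-4\mu I$, with $\mu>0$. This does not affect $A_0$. The second LMI remains true if $\lambda_r,\sigma_r$ are replaced by
\[
\lambda:=\lambda_r+\frac{\sigma_r}{4|P_r|}>0,\qquad\sigma:=\frac{\sigma_r}2 .
\]
Put $V(x):=x^\T P_rx$. Let $\Pi x\in\R^p$ be the coordinates of $x$ along an orthonormal basis of the negative eigenspace of $P_r$. Then
\begin{equation}\label{eq:Pi}
c|x|^2\le V(x)+K|\Pi x|^2 .
\end{equation}

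\begin{Lemma}\label{lem:incr}
Under Assumption~\ref{ass} there is a Lipschitz map $F$ such that $f(x,z)=F(x,g(x,z))$ and, for all $x,\tilde x,w$,
\begin{equation}\label{eq:incr}
2(x-\tilde x)^\T P_r\big(F(x,w)-F(\tilde x,w)\big)\le-2\lambda V(x-\tilde x)-\sigma|x-\tilde x|^2 .
\end{equation}
Along a solution of~\eqref{eq:sp}, the function $w:=g(u)=\e\dot z$ satisfies
\begin{equation}\label{eq:w}
\tfrac{d}{dt}|w|\le-\tfrac{2\mu}{\e}|w|+L|\dot x|\qquad\text{for almost all }t.
\end{equation}
\end{Lemma}

The reduced model is $\dot x=F(x,0)$.

\begin{proof}
Mollifying $g$ preserves the inequality for $D$. Integrating along a segment and passing to the limit gives
\begin{equation}\label{eq:mono}
(z-\tilde z)^\T\big(g(x,z)-g(x,\tilde z)\big)\le-2\mu|z-\tilde z|^2 .
\end{equation}
Hence $(x,z)\mapsto(x,g(x,z))$ is a bi-Lipschitz bijection of $\R^n$, and this defines $F$. Such a bijection preserves null sets, so $\partial_xF=A_0$ almost everywhere. Mollifying $F$ gives~\eqref{eq:incr}. Finally, apply~\eqref{eq:mono} to $z(t+s)$ and $z(t)$, divide by $s^2$ and let $s\to0$. This yields $\dot z^\T\dot w\le-2\mu|\dot z|^2+L|\dot z||\dot x|$, and~\eqref{eq:w} follows.
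\end{proof}

\subsection{A two-point estimate}

Let $E:=\diag(I_{n_r},\e I_{n_f})$. The next lemma bounds a solution of a linear system by its fast part at the initial time and its slow part at the final time.

\begin{Lemma}\label{lem:two}
There exist $T_0\in(0,1]$ and $K$, depending only on $L,\mu$, with the following property. Let $\delta=(\delta_x,\delta_z)$ solve $E\dot\delta=J(t)\delta+b(t)$ on $I=[t_0,t_1]$, where $|I|\le T_0$. Suppose that $J$ is measurable, $|J|\le L$, and the lower right block $D$ of $J$ satisfies $D+D^\T\preceq-4\mu I$. Then
\[
|\delta(t)|\le K\big(|\delta_x(t_1)|+e^{-\mu(t-t_0)/\e}|\delta_z(t_0)|+\|b\|_I\big),\qquad t\in I .
\]
\end{Lemma}

\begin{proof}
Let $m(t)$ be the expression in parentheses plus an arbitrary positive constant. For $s\le t$ we have $m(t)\le m(s)\le e^{\mu(t-s)/\e}m(t)$. Put $M_x:=\|\delta_x/m\|_I$ and $M_z:=\|\delta_z/m\|_I$. Integrating the fast equation forward from $t_0$, and the slow one backward from $t_1$, gives
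\[
M_z\le1+(LM_x+1)/\mu,\qquad M_x\le1+T_0(LM_x+LM_z+1).
\]
These inequalities bound $M_x$ and $M_z$ when $T_0L(1+L/\mu)\le1/2$.
\end{proof}

\subsection{Slow solutions of the affine pieces}

Suppose that $\F$ is PWA and satisfies Assumption~\ref{ass}. Extend one of its affine pieces to $\R^n$, and make it linear by adjoining the constant coordinate $1$ to $x$. By the implicit function theorem, the equation $C+DS=\e S(A+BS)$ has a solution $S_\e=-D^{-1}C+O(\e)$; see~\cite{KKO}. The graph of $S_\e$ is invariant for the affine system. We call the solutions in this graph \emph{slow solutions}. They need not stay in the cell of their piece, so they need not solve~\eqref{eq:sp}. Their $x$-component can be prescribed at any one time.

Let $y$ be an affine function of one or two slow solutions. If $|I|\le1$ and $I''$ is the last quarter of the interval $I$, then
\begin{equation}\label{eq:markov}
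\|y\|_I+|I|\,\|\dot y\|_I\le K\|y\|_{I''}.
\end{equation}
Indeed, after $I$ is rescaled to $[0,1]$, each entry of $y$ solves a monic linear equation of order $2n_r+2$ with constant coefficients bounded uniformly in $\e$ and $I$. A nonzero solution cannot vanish identically on $[3/4,1]$. Compactness of the set of coefficients and unit initial data gives~\eqref{eq:markov}.

\section{Main results}\label{sec:main}

\subsection{Cones of rank at most one}

Our first result shows that convergence is inherited without smoothness.

\begin{Theorem}\label{thm:one}
Suppose that Assumption~\ref{ass} holds with $p\le1$. Then there exists $\e^*>0$ such that, for every $\e\in(0,\e^*)$, every bounded solution of~\eqref{eq:sp} converges to an equilibrium.
\end{Theorem}

As in the classical convergence criterion for monotone systems, the proof follows the velocity of a single solution.

\begin{proof}
Let $\varphi(t):=F(x(t),0)$, so that $|\dot x-\varphi|\le K|w|$ and $|\dot\varphi|\le K|\dot x|$. Difference quotients in~\eqref{eq:incr} give $2\dot x^\T P_r\dot\varphi\le-2\lambda V(\dot x)-\sigma|\dot x|^2$ almost everywhere. Therefore
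\[
\tfrac d{dt}V(\varphi)\le-2\lambda V(\varphi)-\sigma|\varphi|^2+K|w|(|\varphi|+|w|).
\]
Put $W:=V(\varphi)+|w|^2$. For small $\e$, \eqref{eq:w} now gives
\begin{equation}\label{eq:W}
\dot W\le-2\lambda W-\tfrac\sigma2|\varphi|^2,\qquad
\int_{t_0}^t|w|\le K\e\Big(|w(t_0)|+\int_{t_0}^t|\varphi|\Big).
\end{equation}
If $W\ge0$ at all times, then $\int_0^\infty e^{2\lambda t}|\varphi|^2<\infty$, so $\varphi$ is integrable. Otherwise $W<0$ from some time $t_0$ on. Then $p=1$ and $\varphi$ stays in one component of $\{V<0\}$. Choosing the sign of $\Pi$, we have $\Pi\varphi\ge c|\varphi|$ for $t\ge t_0$, and so
\[
\Pi x(t)-\Pi x(t_0)\ge(c-K\e)\int_{t_0}^t|\varphi|-K\e|w(t_0)| .
\]
Since $x$ is bounded, $\varphi$ is again integrable. In both cases~\eqref{eq:W} shows that $w$ is integrable, and hence so is $\dot u$. Thus $u$ converges, and its limit is an equilibrium.
\end{proof}

\subsection{Dominance up to an exponentially small error}

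We now allow any rank, and assume that the vector field is PWA. Call a solution \emph{$R$-bounded} if $|u(t)|\le R$ for all $t\ge0$.

\begin{Theorem}\label{thm:exp}
Suppose that $\F$ is PWA and satisfies Assumption~\ref{ass}. For any $R,d>0$ there exist $h,\kappa,c,K,\e^*>0$ such that the following hold for every $\e\in(0,\e^*)$.
\begin{enumerate}
\item[(i)] The difference $\delta=(\delta_x,\delta_z)$ of two $R$-bounded solutions satisfies, for all $t\ge h$,
\[
V(\delta_x(t+h))\le e^{-2\lambda h}V(\delta_x(t))-\kappa|\delta(t+h)|^2+e^{-2c/\e}.
\]
\item[(ii)] There is a $K$-Lipschitz map $\Xi_\e:\R^p\to\R^n$ such that every $R$-bounded solution satisfies
\[
|u(t)-\Xi_\e(\Pi x(t))|\le e^{-c/\e}\qquad\text{for all }t\ge1/\e .
\]
\item[(iii)] Let $p=2$, and let $\Omega$ be the $\omega$-limit set of an $R$-bounded solution. If no equilibrium lies within distance $d$ of $\Omega$, then for every solution $\bar u$ in $\Omega$ there is $\tau\in[1/2,K]$ such that
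\[
|\bar u(t+\tau)-\bar u(t)|\le e^{K|t|-c/\e}\qquad\text{for all }t\in\R .
\]
\end{enumerate}
\end{Theorem}

By (i), if $\delta_x(t)\in C_{P_r}^-$ then $\delta_x(t+h)$ lies in the interior of this cone, unless the two solutions are exponentially close. By (ii), $\Pi x$ solves a Lipschitz differential equation in $\R^p$ with an exponentially small forcing. Note that the reduction is to dimension $p$, which may be much smaller than $n_r$.

The difficulty is that a solution can switch between pieces on the fast time scale throughout an interval of length of order one. The next lemma shows that every interval nevertheless has a definite portion on which the solution is exponentially close to a slow solution of a single piece.

\begin{Lemma}\label{lem:key}
Under the hypotheses of Theorem~\ref{thm:exp} there exist $\rho,K>0$ such that the following holds for all small $\e$. For every $R$-bounded solution $u$ and every compact interval $I\subset[0,\infty)$ with $0<|I|\le T_0$, there are an interval $I^*\subset I$ with $|I^*|\ge\rho|I|$ and a slow solution $u^*=(x^*,z^*)$ such that
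\begin{equation}\label{eq:good}
|u-u^*|+\e|\dot z-\dot z^*|\le Ke^{-\mu|I^*|/\e}\qquad\text{on }I^* .
\end{equation}
\end{Lemma}

\begin{proof}
Let $\ell_1,\dots,\ell_N$ be affine functions defining the hyperplanes. Suppose that $\mathcal S\subset\{1,\dots,N\}$, and that $\ell_i(u(t))$ has no zero in $I$ for $i\notin\mathcal S$. We prove the following alternative, with a fixed $\rho_0>0$: either~\eqref{eq:good} holds on the last quarter of $I$, or for some $i\in\mathcal S$ the function $\ell_i(u(t))$ has no zero in a compact subinterval of length $\rho_0|I|$. Starting with $\mathcal S=\{1,\dots,N\}$, and removing one index each time the second case occurs, we obtain the lemma with $\rho=\rho_0^N/4$.

Write $I=[t_0,t_1]$, $T:=|I|$ and $\eta:=e^{-\mu T/(4\e)}$. Let $I'$ be the last half of $I$ and $I''$ its last quarter. The constants below do not depend on $T$.

The signs of $\ell_i(u(t))$, $i\notin\mathcal S$, define an open convex set containing $u(I)$. Let $\F_0,\F_1,\dots$ be the pieces whose cells meet this set, and let $J_0,J_1,\dots$ be their Jacobians. A generic segment in this set joins the interiors of any two of these cells, and crosses only facets contained in hyperplanes $\ell_i=0$ with $i\in\mathcal S$. By continuity, the pieces on the two sides of such a facet differ by a constant vector times $\ell_i$. Hence, with $\ell:=(\ell_i)_{i\in\mathcal S}$,
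\[
\F_j-\F_0=B_j\ell\quad\text{on }\R^n,
\]
where the matrices $B_j$ come from a fixed finite set.

Let $u^*$ be the slow solution of $\F_0$ with $x^*(t_1)=x(t_1)$. It is bounded on $I$ uniformly in $\e$. Put
\[
\delta:=u-u^*,\quad y:=\ell(u),\quad y^*:=\ell(u^*),\quad Y:=\|y^*\|_I,\quad Z:=\|y\|_{I'} .
\]
Let $j=j(t)$ be the least index of a cell containing $u(t)$. Then $E\dot\delta=\F_j(u)-\F_0(u^*)$, and so
\begin{align}
E\dot\delta&=J_j\delta+B_jy^*,\label{eq:d1}\\
E\dot\delta&=J_0\delta+B_jy,\label{eq:d2}\\
E\ddot\delta&=J_j\dot\delta+B_j\dot y^*\quad\text{almost everywhere}.\label{eq:d3}
\end{align}
To obtain~\eqref{eq:d3} from~\eqref{eq:d1}, fix $j$ and recall that two Lipschitz functions have the same derivative almost everywhere on the set where they agree.

We apply Lemma~\ref{lem:two} to each of these equations. Equation~\eqref{eq:d1} on $I$ gives
\begin{equation}\label{eq:e1}
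|\delta|+|E\dot\delta|\le K(\eta+Y)\quad\text{on }I' .
\end{equation}
In particular, $|\dot\delta_x(t_1)|\le K(\eta+Y)$. Also $|\dot\delta_z(t_0)|\le K/\e$, and $\|\dot y^*\|_I\le KY/T$ by~\eqref{eq:markov}. Since $\eta^2/\e\le K\eta/T$, equation~\eqref{eq:d3} on $I$ gives $\|\dot\delta\|_{I'}\le K(\eta+Y)/T$. Therefore
\begin{equation}\label{eq:e2}
\|\dot y\|_{I'}\le K(\eta+Y)/T .
\end{equation}
Equation~\eqref{eq:d2} on $I'$ gives $\|\delta\|_{I''}\le K(\eta+Z)$. By~\eqref{eq:markov},
\begin{equation}\label{eq:e3}
Y\le K\|y^*\|_{I''}\le K(\eta+Z).
\end{equation}

If $Z\le\eta$, which includes the case $\mathcal S=\emptyset$, then~\eqref{eq:e1} and~\eqref{eq:e3} give~\eqref{eq:good} with $I^*=I''$. If $Z>\eta$, then~\eqref{eq:e2} and~\eqref{eq:e3} give $\|\dot y\|_{I'}\le KZ/T$. Some entry of $y$ has modulus at least $Z/\sqrt N$ at a point of $I'$. This entry stays nonzero on an interval of length $\rho_0T$.
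\end{proof}

The next lemma turns this into an estimate that is small \emph{relative to the distance between two solutions}.

\begin{Lemma}\label{lem:int}
Assume the hypotheses of Theorem~\ref{thm:exp}, and fix $h\in(0,T_0]$ and $\vartheta>0$. There exist $K_\vartheta,c_\vartheta>0$ such that, for all small $\e$, the difference $\delta$ of two $R$-bounded solutions satisfies
\[
\int_I\e|\dot\delta_z|\,dt\le\vartheta\|\delta\|_I+K_\vartheta e^{-c_\vartheta/\e}
\]
on every interval $I\subset[0,\infty)$ of length $h$.
\end{Lemma}

\begin{proof}
Apply Lemma~\ref{lem:key} to the first solution, and then to the second solution on the resulting subinterval. If $I$ is divided into $M:=\lceil2/\rho^2\rceil$ equal parts, it follows that both solutions satisfy~\eqref{eq:good} on one of the parts, each with its own slow solution. Keep this part and repeat the procedure on each of the others. After $k$ rounds the kept intervals have length at least $l:=hM^{-k}$, and the rest of $I$ has measure $h(1-1/M)^k$.

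On a kept interval, apply~\eqref{eq:markov} to the difference of the two slow solutions. For $\e\le l$ this gives
\[
\e|\dot\delta_z|\le(K\e/l)\|\delta\|_I+Ke^{-\mu l/\e}.
\]
On the rest of $I$ use $\e|\dot\delta_z|\le L|\delta|$. Now take $k$ large and then $\e$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Constant factors in front of $e^{-c/\e}$ are absorbed at the end by decreasing $c$ and $\e^*$.

(i) Let $h\le T_0/2$, $I:=[t,t+h]$, $m:=|\delta_x(t+h)|$ and $\eta:=e^{-\mu h/\e}$. We have $E\dot\delta=J(s)\delta$, with $J(s)$ in the convex hull of the Jacobians of the pieces. Lemma~\ref{lem:two} on $[t-h,t+h]$ gives
\begin{equation}\label{eq:slave}
\|\delta\|_I\le K_1(m+\eta),
\end{equation}
with $K_1$ independent of $h$. Fix $h$ so that also $hLK_1\le1/2$. Then $|\delta_x|\ge(m-\eta)/2$ on $I$, so $|\delta_x|^2\ge m^2/8-\eta^2/4$ there. Each solution satisfies $\dot x=F(x,\e\dot z)$, so~\eqref{eq:incr} implies
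\[
\tfrac d{ds}V(\delta_x)\le-2\lambda V(\delta_x)-\sigma|\delta_x|^2+K|\delta_x|\,\e|\dot\delta_z| .
\]
Integrating over $I$ and using Lemma~\ref{lem:int}, we get
\[
V(\delta_x(t+h))-e^{-2\lambda h}V(\delta_x(t))
\le-c_1m^2+K\eta^2+K(m+\eta)\big(\vartheta(m+\eta)+K_\vartheta e^{-c_\vartheta/\e}\big),
\]
where $c_1>0$ and $K$ do not depend on $\vartheta$. For a small fixed $\vartheta$, the right side is at most $-c_1m^2/2+Ke^{-2c/\e}$. Together with~\eqref{eq:slave}, this proves (i).

(ii) Iterating (i) gives $V(\delta_x(t))\le K(e^{-2\lambda t}+e^{-2c/\e})$. Let $\mathcal K$ be the set of values at time $1/\e$ of all $R$-bounded solutions. It also contains their values at all later times, and we may assume that it is not empty. By~\eqref{eq:Pi} and~\eqref{eq:slave},
\[
|u-\tilde u|\le K_2|\Pi x-\Pi\tilde x|+Ke^{-c/\e}\qquad\text{for all }u,\tilde u\in\mathcal K .
\]
As in McShane's extension formula, define the $i$th entry of $\Xi_\e(\xi)$ to be $\inf_{\tilde u\in\mathcal K}(\tilde u_i+K_2|\xi-\Pi\tilde x|)$. This function is $K_2$-Lipschitz. At $\xi=\Pi x$, with $u\in\mathcal K$, it lies between $u_i-Ke^{-c/\e}$ and $u_i$. This proves (ii).

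(iii) Let $\eta$ now denote the error in (ii), and let $U:=\Pi f\circ\Xi_\e$, a $K$-Lipschitz planar vector field. Let $u$ be the solution whose limit set is $\Omega$, and put $\xi:=\Pi x$ and $\bar\xi:=\Pi\bar x$. The bound in (ii) extends to $\Omega$ by continuity. Hence
\begin{equation}\label{eq:planar}
|\dot\xi-U(\xi)|\le K\eta
\end{equation}
for $t\ge1/\e$, and the same holds for $\bar\xi$ at all times.

We first bound $|U|$ from below. On $\Omega$, \eqref{eq:w} gives $|g|\le K\e$. So along any solution $\bar u$ in $\Omega$ we have $|\dot{\bar u}|\le K$, and $\dot{\bar x}$ is $K$-Lipschitz in time. Moreover $|\dot{\bar x}|\ge d_0$ for a fixed $d_0>0$, because $|\F|$ is bounded below on the part of the ball that is at distance at least $d$ from the equilibria. For $0<s\le1$,
\[
d_0s-Ks^2\le|\bar x(s)-\bar x(0)|\le K|\bar\xi(s)-\bar\xi(0)|+2\eta\le Ks|U(\bar\xi(0))|+Ks^2+K\eta .
\]
Taking $s$ small and fixed, we find that $c\le|U|\le K$ on a neighborhood $\mathcal N$ of the projection of $\Omega$, whose radius does not depend on $\e$.

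Fix a small $r>0$, independent of $\e$, so that balls of radius $10r$ centered on this projection lie in $\mathcal N$, and $U$ varies on them by less than a tenth of its modulus. By the pigeonhole principle there are integers $0\le i<j\le K$ with $|\bar\xi(i)-\bar\xi(j)|\le r$. Let $a:=\bar\xi(i)$, and let $\Sigma$ be the segment of half-length $3r$ centered at $a$ and orthogonal to $U(a)$. If $r$ is small enough, there is $\tau$ with $|\tau-(j-i)|\le1/2$ such that $\bar\xi(i+\tau)$ lies on $\Sigma$, within $2r$ of $a$.

We now use rotated vector fields~\cite{Duff}. Let $\alpha:=K_3\eta$, with $K_3$ so large that~\eqref{eq:planar} bounds the angle between $\dot\xi$ and $U(\xi)$ by $\alpha/2$ in $\mathcal N$. Let $U_\pm$ be $U$ rotated counterclockwise by $\pm\alpha$. By Gronwall's inequality and transversality, the $U_\pm$-orbit of $a$ stays in $\mathcal N$ up to a time $\tau+O(\eta)$, at which it meets $\Sigma$ at a point $a_\pm$ with
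\begin{equation}\label{eq:apm}
|a_\pm-\bar\xi(i+\tau)|\le K\eta .
\end{equation}

We claim that $a_+$ lies to the left of $a$, looking along $U(a)$. Let $b$ be the first return of the $U_+$-orbit of $a$ to $\Sigma$. Successive crossings of a transversal by a planar orbit are monotone~\cite[Ch.~II]{Hale}, so it suffices to show that $b$ lies strictly to the left of $a$. Suppose not. The orbit from $a$ to $b$, followed by the (possibly trivial) segment from $b$ to $a$, is an oriented Jordan curve $\Gamma\subset\mathcal N$. The counterclockwise angle from $U$ to each one-sided tangent of $\Gamma$ lies in $[\alpha,2\pi/3]$. Thus near each of its points, corners included, $\Gamma$ is a Lipschitz graph over the line orthogonal to $U$ at that point. For $t\ge1/\e$, the signed height of $\xi(t)$ over this graph increases at a rate bounded below. It follows that $\xi$ can only cross $\Gamma$ from left to right, and so meets it at most once after time $1/\e$. It also follows that every sufficiently close passage by $a$ produces a crossing. This is a contradiction, since $a$ is a limit point of $\xi$.

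In the same way $a_-$ lies to the right of $a$. So $a$ is between $a_-$ and $a_+$, and~\eqref{eq:apm} gives $|\bar\xi(i+\tau)-\bar\xi(i)|\le K\eta$. By~\eqref{eq:planar} and Gronwall's inequality, $|\bar\xi(t+\tau)-\bar\xi(t)|\le K\eta e^{K|t|}$ for all $t$. Applying (ii) completes the proof.
\end{proof}

\subsection{Dynamics hidden from the reduced model}

We next show that the error in Theorem~\ref{thm:exp} has room for an arbitrary PWA map.

\begin{Theorem}\label{thm:hidden}
Let $\dot\theta=\Phi(\theta)$ be a planar PWA system with a nonconstant periodic solution $\gamma$ of least period $T$. Let $\Lambda\ge\Lip(\Phi)+2$ and $\beta:=e^{-\Lambda T}$. For every PWA map $G:\R^m\to\R^m$ there is a PWA system~\eqref{eq:sp}, with
\[
x=(\theta,r,q_1,q_2)\in\R^2\times\R\times\R^m\times\R^m,\qquad z=(\zeta,v_1,v_2)\in\R^2\times\R^m\times\R^m,
\]
that has the following properties.
\begin{enumerate}
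\item[(i)] Assumption~\ref{ass} holds with $p=2$ and $\Pi x=\theta$. In fact, \eqref{eq:lmi} holds on the whole convex hull of the Jacobians. The reduced model is
\begin{equation}\label{eq:red}
\dot\theta=\Phi(\theta),\qquad\dot r=-\Lambda r,\qquad\dot q_1=-\Lambda q_1,\qquad\dot q_2=-\Lambda q_2 .
\end{equation}
\item[(ii)] The variables $(\theta,\zeta,r)$ form a closed subsystem. For all small $\e$ it has a $T$-periodic solution $(\gamma,\zeta_\e,r_\e)$ with $e^{-T/\e}\le r_\e\le e^{-c/\e}$.
\item[(iii)] Along this solution, the variable $X=(X_1,\dots,X_4):=(q_1,q_2,v_1,v_2)/r$ satisfies $X(T)=H(X(0))+\mathcal R_\e(X(0))$, where
\[
H(X):=\big(\beta X_1+X_2+G(X_1),\ \beta(X_2+G(X_1)),\ 0,\ 0\big).
\]
On every ball, the supremum and the Lipschitz constant of $\mathcal R_\e$ are $O(\e)$.
\end{enumerate}
\end{Theorem}

The map $G$ does not appear in~\eqref{eq:red}. Yet the orbits of $H$ obey the H\'enon-type recursion
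\[
X_1^{n+1}=G(X_1^n)+2\beta X_1^n-\beta^2X_1^{n-1}.
\]

The idea of the construction is as follows. Once per period, $\theta$ excites a damped fast oscillator $\zeta$. The transient soon becomes exponentially small, but it remains large compared with the variables $q_i,v_i$, and switches them on and off like a square wave. The chopped signal passes through a filter whose static gain is zero, and is recovered by chopping it again. This creates a coupling that no Schur complement detects.

\begin{proof}
\emph{Step 1: the system.} Choose $0<\tau_0<\tau_1<\tau_2<\tau_3<T$ and a small $d>0$, and put $b_j(\theta):=d-|\theta-\gamma(\tau_j)|_\infty$. The curve $\gamma$ is simple and $C^1$, with $\dot\gamma\ne0$. So for small $d$ the four squares $\{b_j\ge0\}$ are disjoint, and on $[0,T]$ the function $b_j(\gamma(t))$ is positive on a single interval $W_j=(s_j,s_j')$ and negative off its closure, with nonzero one-sided derivatives at the endpoints. Here $0<s_0<s_0'<s_1<\dots<s_3'<T$.

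Let $\sat_a(v)$ be the vector obtained by clipping each entry of $v$ to $[-a^+,a^+]$. This is a PWA function of $(a,v)$. It is $1$-Lipschitz in $v$, vanishes if $a\le0$ or $v=0$, and equals $v$ if $a\ge|v|$. Each entry of $G$ is a maximum of minima of affine functions~\cite{Ovch}. Multiplying their constant terms by $r$ gives a PWA map $\tilde G$ with $\tilde G(r,q)=rG(q/r)$ for $r>0$. Regard $\zeta$ as a complex number, let $a_j:=\min\{\re\zeta,b_j(\theta)\}$ for $j=1,2,3$, and consider
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot\theta&=\Phi(\theta), &\qquad \e\dot\zeta&=(-1+\mathrm i)\zeta+b_0(\theta)^+,\\
\dot r&=-\Lambda r+a_3^+, & \e\dot v_1&=-v_1+\sat_{a_1}(\tilde G(r,q_1))+\sat_{a_2}(q_2),\\
\dot q_1&=-\Lambda q_1+k_2\sat_{a_2}(v_1-v_2), & \e\dot v_2&=-v_2+v_1,\\
\dot q_2&=-\Lambda q_2+k_1\sat_{a_1}(v_1-v_2).
\end{aligned}
\end{equation}
To define the gains, let $\chi(s)$ be the indicator of $\{\cos s>0\}$, with Fourier coefficients $\hat\chi_n$. Let $\psi$ be the $2\pi$-periodic response to $\chi$ of the filter with transfer function $(1+s)^{-1}-(1+s)^{-2}=s/(1+s)^2$. The mean of $\chi\psi$ is
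\[
\kappa_0=\sum_{n\in\mathbb Z}\frac{2n^2}{(1+n^2)^2}|\hat\chi_n|^2>0 .
\]
Set $k_1:=1/(\kappa_0|W_1|)$ and $k_2:=1/(\beta\kappa_0|W_2|)$.

\emph{Step 2: proof of (i).} If $g=0$, then $v_1=v_2$ and $\re\zeta=b_0^+/2$. As the squares are disjoint, $a_3\le0$. This gives~\eqref{eq:red}.

Take any matrix in the convex hull of the Jacobians. Its block $D$ is block lower triangular and bounded, and its diagonal blocks have symmetric part $-I$. So $P_f=\diag(I,\nu I,\nu^2I)$ satisfies the first LMI for small $\nu>0$. The equation $C\delta_x+D\delta_z=0$ forces $\delta_{v_1}=\delta_{v_2}$, and makes $\delta_\zeta$ a linear function of $\delta_\theta$ with bounded coefficients. Hence
\[
A_0=\begin{bmatrix}A_{11}&0\\A_{21}&-\Lambda I\end{bmatrix},\qquad|A_{11}|\le\Lip(\Phi),\quad|A_{21}|\le K .
\]
Let $P_r:=\diag(-I_2,\nu I)$ and $\lambda_r:=\Lip(\Phi)+1$, with $\nu K^2\le1$. For $x=(\theta,y)$,
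\[
2x^\T P_r(A_0+\lambda_rI)x\le-2|\theta|^2-2\nu|y|^2+2\nu K|\theta||y|\le-|\theta|^2-\nu|y|^2,
\]
which is the second LMI.

\emph{Step 3: proof of (ii).} For $\theta=\gamma$ the periodic solution of the $\zeta$-equation is
\[
\zeta_\e(t)=\int_0^\infty e^{(-1+\mathrm i)s}\,b_0(\gamma(t-\e s))^+\,ds .
\]
By dominated convergence, $\zeta_\e(s_0')/\e$ tends to a positive multiple of $(1-\mathrm i)^{-2}$. There is no forcing on $[s_0',T]$, so on this interval
\begin{equation}\label{eq:ring}
\re\zeta_\e(t)=M_\e e^{-(t-s_0')/\e}\cos(t/\e+\phi_\e),\qquad c\e\le M_\e\le K\e,
\end{equation}
for some phase $\phi_\e$. The periodic solution $r_\e$ lies between two fixed positive multiples of $\int_{W_3}a_3^+$. We have $a_3^+\le(\re\zeta_\e)^+$, with equality on the middle third of $W_3$ when $\e$ is small. Therefore
\begin{equation}\label{eq:r}
c\e\,e^{-(s_3'-s_0')/\e}\le r_\e\le Ke^{-(s_3-s_0')/\e},
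\end{equation}
and (ii) follows.

\emph{Step 4: rescaling.} For later use we prove a stronger form of (iii). Fix a ball of initial values $X=X(0)$. We show that the conclusion of (iii) holds for the map $X(0)\mapsto X(T')$ whenever
\begin{equation}\label{eq:near}
(\theta(0),\zeta(0),r(0),T')\ \text{ is close enough to }\ (\gamma(0),\zeta_\e(0),r_\e(0),T).
\end{equation}
The required closeness depends on $\e$, but the constant in $O(\e)$ does not.

Choose $t_j\in(s_j',s_{j+1})$ for $j=0,1,2$. Under~\eqref{eq:near}, within $[0,T']$ we have $a_1\le0$ outside $(t_0,t_1)$, $a_2\le0$ outside $(t_1,t_2)$, and $a_3\le0$ on $[0,t_2]$. In particular $r(t)=r(0)e^{-\Lambda t}$ on $[0,t_2]$. Let a hat denote division by $r(0)e^{-\Lambda t}$. Then $\hat q_1=X_1$ on $[0,t_1]$, and on $[0,T']$
\begin{equation}\label{eq:hat}
\begin{aligned}
\dot{\hat q}_1&=k_2\sat_{\hat a_2}(\hat v_1-\hat v_2),&\qquad
\e\dot{\hat v}_1&=-(1-\e\Lambda)\hat v_1+\sat_{\hat a_1}(G(X_1))+\sat_{\hat a_2}(\hat q_2),\\
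\dot{\hat q}_2&=k_1\sat_{\hat a_1}(\hat v_1-\hat v_2),&
\e\dot{\hat v}_2&=-(1-\e\Lambda)\hat v_2+\hat v_1 .
\end{aligned}
\end{equation}
This system has no feedback loop on either side of $t_1$. Before $t_1$, the constant $G(X_1)$ drives $\hat v$, which drives $\hat q_2$. After $t_1$, the constant $\hat q_2$ drives $\hat v$, which drives $\hat q_1$. The $\hat v$-filter is stable, with gain bounded uniformly in $\e$. Hence the solution is bounded and Lipschitz in $X$ on the ball, uniformly in $\e$ and $t$. Let $K_0$ bound all the vectors being clipped in~\eqref{eq:hat}.

\emph{Step 5: removing the saturations.} Let $a_j^{\rm per}$ be $a_j$ along the periodic solution, and let $\chi_j(t)$ be the indicator of $\{a_j^{\rm per}>0\}$. By~\eqref{eq:ring}, $\chi_j(t)=\chi(t/\e+\phi_\e)$ on $W_j$, and $\chi_j=0$ on the rest of $[0,T']$. Put
\[
\mathcal E:=\{t\in[0,T']:\ |a_j^{\rm per}(t)|\le3K_0r_\e(0)\text{ for }j=1\text{ or }j=2\}.
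\]
Under~\eqref{eq:near} we may assume $|a_j-a_j^{\rm per}|\le K_0r_\e(0)$ and $0<r(0)\le2r_\e(0)$. Then, outside $\mathcal E$, each $\sat_{\hat a_j}$ in~\eqref{eq:hat} acts as multiplication by $\chi_j$. If $t\in\mathcal E$, then either $|b_j(\gamma(t))|\le Kr_\e(0)$ for $j=1$ or $2$, or else $t\in W_1\cup W_2$ and, by~\eqref{eq:ring} and~\eqref{eq:r},
\[
|\cos(t/\e+\phi_\e)|\le K\e^{-1}e^{-(s_3-s_2')/\e}.
\]
Since $s_3>s_2'$, we get $|\mathcal E|\le Ke^{-c/\e}$.

Replace each $\sat_{\hat a_j}$ in~\eqref{eq:hat} by multiplication by $\chi_j$. The resulting linear system has uniformly bounded forward transition matrices, by the argument of Step~4. The true solution solves it with an additional input that is supported on $\mathcal E$, and whose size and Lipschitz constant in $X$ are at most $K/\e$. Thus the replacement changes the final state by a map of $X$ whose supremum and Lipschitz constant are at most $K|\mathcal E|/\e=O(\e)$.

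\emph{Step 6: averaging.} The solution of the linear system is linear in $(X,G(X_1))$. In this step $O(\cdot)$ denotes a linear function of this pair with the indicated norm. Comparison with the periodic response of the filter gives, on $W_1$,
\[
\hat v_1-\hat v_2=\psi(t/\e+\phi_\e)G(X_1)+O\big(\e+e^{-(t-s_1)/(2\e)}\big).
\]
Multiply by $k_1\chi_1$ and integrate. Since $k_1\kappa_0|W_1|=1$, we get $\hat q_2=X_2+G(X_1)+O(\e)$ from time $s_1'$ on. The same computation on $W_2$, with this constant as the input, gives
\[
\hat q_1(T')=X_1+\beta^{-1}(X_2+G(X_1))+O(\e).
\]
The filter has no input after $s_2'$, so $\hat v(T')=O(\e)$. Finally, $X(T')$ equals $(\hat q,\hat v)(T')$ multiplied by $r(0)e^{-\Lambda T'}/r(T')$. This factor is $\beta$ on the periodic solution, and is within $\e$ of $\beta$ under~\eqref{eq:near}. Since $G$ is Lipschitz, this proves (iii).
\end{proof}

\subsection{Failure of the Poincar\'e--Bendixson property}

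We now specialize the construction.

\begin{Theorem}\label{thm:chaos}
There is a PWA system~\eqref{eq:sp}, with $n_r=5$ and $n_f=4$, that satisfies Assumption~\ref{ass} with $p=2$, and whose reduced model has a limit cycle, of period $T$, attracting every solution outside a subspace of codimension two. For every sufficiently small $\e>0$, all solutions are bounded for $t\ge0$, and:
\begin{enumerate}
\item[(i)] for Lebesgue almost every initial condition in $\R^9$, the $\omega$-limit set contains no equilibrium and is not a closed orbit;
\item[(ii)] the time-$T$ map has a compact invariant set on which it is conjugate to the full shift on two symbols;
\item[(iii)] there are two $T$-periodic solutions with $\Pi x\equiv\Pi\tilde x$ and $|x(0)-\tilde x(0)|\ge\frac25e^{-T/\e}$.
\end{enumerate}
\end{Theorem}

By (i), the error in Theorem~\ref{thm:exp}(iii) cannot be removed. By (iii), the error in Theorem~\ref{thm:exp}(ii) is at least $\frac15e^{-T/\e}$ for this system, for any choice of $\Xi_\e$, once $R$ is large. The exponential order is therefore optimal.

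\begin{proof}
Take the Li\'enard oscillator
\[
\dot\theta_1=\theta_2-\theta_1+2\sat_1(\theta_1),\qquad\dot\theta_2=-\theta_1 .
\]
By Li\'enard's theorem it has a unique closed orbit $\gamma$, which attracts every nonzero solution (see~\cite{LS}, and~\cite{LlS} for the saturation nonlinearity). Let $m=1$. Let $G(j/5)=(-1)^j$ for integers $|j|\le10$, with $G$ affine between these points and constant on each side of $[-2,2]$. We call the twenty closed intervals between these points \emph{laps}. On each lap $G$ has slope $\pm10$ and image $[-1,1]$. Apply Theorem~\ref{thm:hidden}, with $\Lambda$ so large that $\beta\le1/100$.

The claim about the reduced model follows from~\eqref{eq:red}. In~\eqref{eq:sys} we have $a_j,b_0\le d$. So the $x$-equation and the $z$-equation each consist of a Hurwitz linear part and a bounded term. Hence every solution enters a forward invariant product of two ellipsoids that does not depend on $\e$. If $\theta(0)\ne0$, the $\omega$-limit set projects onto the orbit of $\gamma$, and so contains no equilibrium.

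\emph{Step 1: all these solutions reach the small scale.} Fix $(\theta(0),\zeta(0),r(0))$ with $\theta(0)\ne0$. Let $T_n$ be the successive times at which $\theta$ meets a short transversal through $\gamma(0)$. Then $\theta(T_n)\to\gamma(0)$ and $T_{n+1}-T_n\to T$. Since $\zeta$ and $r$ are outputs of stable linear filters, $(\zeta,r)(T_n)\to(\zeta_\e,r_\e)(0)$. So~\eqref{eq:near} holds on $[T_n,T_{n+1}]$ for all $n\ge n_0$, where $n_0$ does not depend on $(q,v)$. Put $X^n:=X(T_n)$.

Let $S^n:=|X_3^n|+|X_4^n|$. Use $|G|\le1$ and $|\sat_a(v)|\le|v|$ in~\eqref{eq:hat}, and note that the filter has no input, and does not affect $\hat q$, before $t_0$ and after $t_2$. With no restriction on the size of $X^n$, this gives
\begin{align*}
|X_2^{n+1}|&\le2\beta|X_2^n|+K(1+e^{-c/\e}S^n),\\
S^{n+1}&\le Ke^{-c/\e}(1+|X_2^n|+S^n),\\
|X_1^{n+1}|&\le2\beta|X_1^n|+K(1+|X_2^n|+S^n).
\end{align*}
Hence $X^n$ eventually stays in a ball $\mathcal B$ about the origin, of radius at least $2$, that does not depend on $\e$. On $\mathcal B$ we have $X^{n+1}=H(X^n)+O(\e)$. It follows that eventually $|X_2^n|\le1/10$, and then that eventually $|X_1^n|<2$. In particular, every periodic orbit of $H_\e:=H+\mathcal R_\e$ lies in $\mathcal B\cap\{|X_1|<2\}$.

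\emph{Step 2: expansion.} Write $X=(X_1,X_\perp)$. Take two points of $\mathcal B$ whose first coordinates lie in the same lap. Let $\Delta$ be their difference, and let $\Delta'$ be the difference of their images under $H_\e$, or under one of the maps $X^n\mapsto X^{n+1}$ with $n\ge n_0$. For small $\e$,
\begin{equation}\label{eq:cone}
|\Delta_1'|\ge9.5|\Delta_1|-1.5|\Delta_\perp|,\qquad|\Delta_\perp'|\le\tfrac15(|\Delta_1|+|\Delta_\perp|).
\end{equation}
If $|\Delta_\perp|\le|\Delta_1|$, then this inequality is preserved and $|\Delta_1'|\ge8|\Delta_1|$. Otherwise $|\Delta_\perp'|\le\frac25|\Delta_\perp|$. Consequently two periodic orbits of $H_\e$ that visit the same sequence of laps coincide. So each iterate of $H_\e$ has finitely many fixed points.

\emph{Step 3: proof of (i).} Let $\mathcal Z$ be the Borel set of initial conditions with $\theta(0)\ne0$ such that $u(t+kT)-u(t)\to0$ for some integer $k\ge1$. It contains every initial condition with $\theta(0)\ne0$ whose $\omega$-limit set is a closed orbit. By Fubini's theorem it suffices to show that, for fixed $(\theta(0),\zeta(0),r(0))$, the section of $\mathcal Z$ is a null set in $\R^4$.

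For a point of this section, all limit points of $X^n$ are fixed points of $H_\e^k$, and $X^{n+1}-H_\e(X^n)\to0$. As there are finitely many such fixed points, $X^n-Y^n\to0$ for some periodic orbit $(Y^n)$ of $H_\e$. There are countably many choices of $(Y^n)$, and the map $(q,v)(0)\mapsto X^N$ is bi-Lipschitz. So it suffices to show, for fixed $(Y^n)$ and $N\ge n_0$, that the set of $X^N$ for which
\[
X^n\in\mathcal B,\qquad|X_1^n|<2,\qquad|X_1^n-Y_1^n|<1/20\qquad\text{for all }n\ge N
\]
is null. For each $n$ these conditions confine $X_1^n$ to at most two laps. By Step~2, for every $l$, the intersection of this set with a line parallel to the $X_1$-axis is covered by $2^l$ sets of diameter at most $8^{-l}$. It has zero length, and Fubini's theorem proves (i).

\emph{Step 4: proof of (ii) and (iii).} Let $I_0:=[-2/5,-1/5]$ and $I_1:=[1/5,2/5]$, and fix $\iota\in\{0,1\}^{\mathbb Z}$. Consider the sequences $(X^n)_{n\in\mathbb Z}$ with $X_1^n\in I_{\iota_n}$ and $|X_\perp^n|\le1/10$. Map such a sequence to the one whose $n$th term is
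\[
\Big((G|_{I_{\iota_n}})^{-1}\big(X_1^{n+1}-\beta X_1^n-X_2^n-(\mathcal R_\e(X^n))_1\big),\ \ (H_\e(X^{n-1}))_\perp\Big).
\]
For small $\e$ the argument of the inverse lies in $[-1,1]$, and the second entry has norm at most $1/10$. This map is a contraction, with constant $2/5$, in the norm $\sup_n\max\{|X_1^n|,|X_\perp^n|\}$. Its fixed point is the unique orbit of $H_\e$ in this set of sequences. Each term of the image depends only on neighboring terms, so $X^0$ depends continuously on $\iota$. This proves (ii). The two constant sequences $\iota$ give two $T$-periodic solutions with $\theta=\gamma$, whose values of $q_1(0)$ differ by at least $\frac25r_\e(0)$. Now (iii) follows from Theorem~\ref{thm:hidden}(ii).
\end{proof}

\begin{Remark}
Regard $\theta=\gamma(t)$ as an external periodic input. The remaining seven equations then have a contracting boundary layer, and their reduced model is the linear contraction $\dot y=-\Lambda y$. By Theorem~\ref{thm:chaos}(ii), they have infinitely many periodic solutions for every small $\e$. So for Lipschitz systems, contraction on both time scales does not imply entrainment, although it does imply the $O(\e)$ tracking bounds of~\cite{CBD}.
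\end{Remark}

\section{Conclusion}\label{sec:con}

Without smoothness, the two LMIs of~\cite{OLM} still guarantee convergence of bounded solutions for small $\e$ when the cone has rank at most one. For rank two they do not guarantee the Poincar\'e--Bendixson property, even for PWA systems and even for typical initial conditions. For PWA systems the loss is confined, on bounded sets, to the scale $e^{-c/\e}$, and this scale is attained.

In our construction the reduced limit cycle runs inside switching hyperplanes, as happens when a rectifier without bias has zero input. We do not claim that the chaos survives arbitrary changes of the coefficients. Two questions remain open here. One is to find the smallest dimensions in which the phenomenon occurs, and in particular whether a PWA example can have a single fast variable. The other is whether Theorem~\ref{thm:exp} extends to continuous piecewise analytic vector fields.

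\end{document}
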